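# Learning moving polytopes in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex polytope with $k$ facets moves while labeled samples are collected, and its next position is to be estimated. The known construction with a probably approximately correct guarantee solves a mixed integer program. We show that, in any fixed dimension, linear programs suffice when the sampling distribution is log-concave or comparable to a finite mixture of log-concave distributions. From $\tilde O(k/\epsilon)$ samples, a deterministic polynomial-time algorithm reaches error $(2+\alpha)\mu+\epsilon$, where $\mu$ is the average target change and $\alpha>0$ is any constant. For a target moving at rate $\Delta$, it attains the optimal tracking error $\sqrt{k\Delta}$ up to logarithmic factors, also under bounded label noise and a changing distribution. Some condition on the distribution is needed. Without one, constructing a comparable polytope is NP-hard in dimension 17, although it is easy for a constant target.

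## 1 Introduction

Randomized methods in control certify a design from finitely many samples [1, 2]. Their guarantees presuppose that the mechanism which labeled the data is still in force when the design is used. Wear and changing loads break this premise.

Helmbold and Long [3] studied targets that change by probability at most $\Delta$ between samples. For classes of Vapnik–Chervonenkis dimension $d$, the optimal worst-case tracking error is of order $\sqrt{d\Delta}$ [3, 4]. Vertovec, Margellos and Prandini [5] bounded only the average disagreement $\mu$ between the past targets and the next one. They showed that a hypothesis in minimal disagreement with the sample has error at most $4\bar\mu+\epsilon$ with high confidence, where $\bar\mu\ge\mu$. For convex polytopes they constructed this hypothesis by a mixed integer linear program (MILP). They also reduced the program by discarding samples when there is a single facet, and left the general case aside.

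We ask whether the MILP can be avoided. The dimension $n$ is fixed and the number of facets $k$ is large. For a constant target, greedy set cover gives a polynomial-time solution from $\tilde O(k/\epsilon)$ samples [6]. For a moving target, one outdated label can contradict many facets at once, and the greedy analysis fails. Subsampling until no outdated label remains, as in [3], restores it at a high price.

| Method | Time in $k$ | Error floor | Error at rate $\Delta$ | Distribution |
|---|---|---|---|---|
| Minimal disagreement [3, 5] | exponential | $O(\mu)$ | $\tilde O(\sqrt{k\Delta})$ | any |
| Subsampling and greedy cover [3, 6] | polynomial | $\tilde O(k)\,\mu$ | $\tilde O(k\sqrt\Delta)$ | any |
| This paper | polynomial | $(2+\alpha)\mu$ | $\tilde O(\sqrt{k\Delta})$ | Definition 1 |

In the plane, disagreements can be minimized in polynomial time [7, 8]. In higher dimension one can fit unions of simplices, as is done for convex regression in [9]. A polytope can have on the order of $k^{\lfloor n/2\rfloor}$ vertices [10], however, so triangulating it loses the linear dependence on $k$ once $n\ge4$. Efficient trackers are known for one halfspace in growing dimension, under the uniform distribution on the sphere [11] or with a margin [12]. Those results concern a different regime and are not subsumed by ours.

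Section 2 formulates the problem. Our contributions are as follows.

1. In Sections 3 and 4 we give a polynomial-time construction whose sample size is nearly linear in $k$ and whose error floor does not depend on $k$. To our knowledge it is the first with these properties for $n\ge4$. The facet normals are unknown and may change arbitrarily. The distribution may change too, a case proposed as future work in [5].
2. In Section 5 we prove that the guarantee for polytopic hypotheses cannot hold for all distributions unless $\mathrm{NP}=\mathrm{RP}$.

The construction alternates two routines. One reduces the error by any desired constant factor, but enlarges the hypothesis. The other restores a polytope with few facets, and loses only a factor $O(n)$. Their ingredients are classical: greedy covering [6], cuts through deep points as in centerpoint methods [13], and Maurey's sampling argument [14]. What is new is their combination into a contraction whose hypotheses do not grow.

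## 2 Learning moving polytopes

### 2.1 Problem statement

A *polytope with $k$ facets* is an intersection of at most $k$ closed halfspaces of $\mathbb R^n$, and may be unbounded. We identify a set with its indicator function and write $\triangle$ for symmetric difference.

We observe independent pairs $(x_i,y_i)\in\mathbb R^n\times\{0,1\}$ with laws $\mathbb D_i$, $i=1,\dots,m$. The next pair has law $\mathbb D_{m+1}$.

**Assumption 1.** Under $\mathbb D_{m+1}$, the point $x$ has law $\mathbb P$. There is a polytope $K$ with $k$ facets such that, given any $x$, the label differs from $\mathbf 1_K(x)$ with probability at most $\eta<1/2$.

The error of a hypothesis $A\subseteq\mathbb R^n$ and the average change are
$$
\mathrm{er}(A)=\mathbb P(A\triangle K),\qquad \mu=\frac1m\sum_{i=1}^m \mathrm{TV}(\mathbb D_i,\mathbb D_{m+1}),
$$
where TV is total variation distance. In the setting of [5], $\eta=0$, every $x_i$ has law $\mathbb P$, and $y_i=f_i(x_i)$. Then $\mathrm{TV}(\mathbb D_i,\mathbb D_{m+1})=\mathbb P\{f_i\ne f_{m+1}\}$, so $\mu$ is the quantity used there.

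**Problem 1.** In time polynomial in $m$ and $k$, construct $A$ such that $\mathrm{er}(A)\le\epsilon_0+\epsilon$ with probability at least $1-\delta$. The floor $\epsilon_0$ should be $O(\mu)$, and $m=\tilde O(k/\epsilon)$ should suffice.

In the upper bounds, arithmetic on sample coordinates has unit cost.

### 2.2 Mathematical preliminaries and assumptions

**Definition 1 (regular distribution).** A distribution $\mathbb P$ with a density is *regular* with integer-valued modulus $\kappa(\cdot)$ if the following holds. For every $\gamma\in(0,1)$, every convex set $D$ with $\mathbb P(D)>0$ contains at most $\kappa(\gamma)$ disjoint open simplices whose union $Z$ satisfies
$$
\mathbb P(Z)\ge(1-\gamma)\mathbb P(D),\qquad
\mathbb P(D\cap H)\ge \frac{\mathbb P(D)}{\kappa(\gamma)}\ \text{ for every halfspace $H$ meeting } Z. \tag{1}
$$
We call $Z$ a *core* of $D$.

In words, most of the mass of a convex set lies in a few simplices deep inside it.

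**Proposition 1.** Let $p$ be a sum of $r$ integrable log-concave functions, and let the density of $\mathbb P$ lie between $p$ and $\Lambda p$. Then $\mathbb P$ is regular, with a modulus depending only on $n,r,\Lambda$.

The proof is in the Appendix. Examples are Gaussian mixtures with arbitrary nonsingular covariances, densities bounded above and below on a convex body, and the product distribution in the braking example of [5].

**Assumption 2.** $\mathbb P$ is regular. Upper bounds on $k$, $\eta$ and the modulus are known.

Neither $\mathbb P$ nor $\mu$ needs to be known. Fix $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. Put $\zeta=1-2\eta$ and fix a rational $\gamma$ with
$$
0<\gamma\le\frac{\alpha\zeta}{50(n+2)}. \tag{2}
$$
We write $\kappa=\kappa(\gamma)$. The letter $C$ denotes constants depending only on $n,\alpha,\eta$ and the modulus. We may assume $m\ge\max\{k,3\}$, since otherwise our error bounds exceed one. Set
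$$
\begin{gathered}
L=\ln(m/\delta),\qquad \xi=kL^3/m,\qquad T_0=\lceil\kappa\ln m\rceil,\qquad N_1=kT_0\lceil\ln 2m\rceil,\\
N_2=\kappa(k+N_1),\qquad q=\lceil\gamma^{-2}\rceil,\qquad T=qN_2 .
\end{gathered}
$$
Thus $N_1,N_2,T\le CkL^2$.

A *cell* is an intersection of $n+1$ open halfspaces. Open simplices and the empty set are cells.

**Definition 2 (corrected polytope).** A corrected polytope is a set $Q\triangle F$, where $Q$ is a polytope with $N_1$ facets, and $F$ consists of the points lying in at least $\theta$ of $T$ given cells, for some $\theta\in\{1,\dots,q\}$.

Taking all cells empty shows that $Q$ itself is a corrected polytope.

Let $D_j$ be the set of points for which the $j$-th inequality of $K$ is the first one violated. The *sectors* $D_1,\dots,D_k$ are convex and partition the complement of $K$.

Independently for each $i$, couple $(x_i,y_i)$ maximally with an *ideal* pair $(x_i',y_i')$ of law $\mathbb D_{m+1}$. Let $b$ be the number of indices at which the pairs differ, and put $\beta=b/m$. Define
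$$
\nu(W)=\#\{i:x_i'\in W\},\qquad \nu^*(W)=\#\{i:x_i'\in W,\ y_i'\ne\mathbf 1_K(x_i')\}.
$$

**Proposition 2.** With probability at least $1-\delta$, we have $\beta\le(1+\gamma)\mu+CL/m$ and, simultaneously for all the sets listed,
$$
|\nu(W)-m\mathbb P(W)|\le\gamma m\mathbb P(W)+
\begin{cases}
CL,& W\text{ a cell},\\
CL^2,& W\text{ a sector minus at most $T_0$ open halfspaces},\\
CkL^3,& W=A\triangle K,\ A\text{ a corrected polytope}.
\end{cases} \tag{3}
$$
In the last case we also have
$$
\nu^*(W)\le(1+\gamma)\eta\, m\mathbb P(W)+CkL^3. \tag{4}
$$

*Proof.* The bound on $\beta$ is the multiplicative Chernoff bound.

Suppose a family of events has at most $S$ traces on any $2m$ points. The relative deviation inequalities [15, Theorem 5.1] give the following with probability at least $1-\delta'$. For every event in the family, its count in $m$ i.i.d. trials differs from its mean by at most $\gamma$ times the mean plus $C\ln(8S/\delta')$.

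Halfspaces have at most $m^C$ traces on $2m$ points. A fixed Boolean combination of $N$ halfspaces therefore has at most $m^{CN}$. Combining it with a fixed set, such as $D_j$ or $K$, does not increase this number. Allowing for the $k$ sectors and $q$ thresholds, $\ln S$ is at most $CL$, $CL^2$ and $CkL^3$ in the three cases.

For (4), use the events $\{x\in W,\ y\ne\mathbf 1_K(x)\}$, which have probability at most $\eta\mathbb P(W)$. A union bound with $\delta'=\delta/5$ concludes the proof. ∎

We denote the event of Proposition 2 by $\mathcal E$.

## 3 Finite sample certificates in polynomial time

### 3.1 Main result

Section 4 constructs two deterministic routines. CUT takes the points $x_i$ with arbitrary labels and returns a polytope with $N_1$ facets. REFINE takes such a polytope and the observed sample, and returns a corrected polytope. They satisfy the following bounds.

**Proposition 3.** On $\mathcal E$, the following holds for every $\ell\in\{0,1\}^m$. If exactly $d$ indices have $x_i\ne x_i'$ or $\ell_i\ne\mathbf 1_K(x_i)$, then
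$$
\mathrm{er}(\mathrm{CUT}(\ell))\le(1+6\gamma)(n+2)\,d/m+C\xi .
$$

**Proposition 4.** On $\mathcal E$, every polytope $Q$ with $N_1$ facets satisfies
$$
(\zeta-2\gamma)\,\mathrm{er}(\mathrm{REFINE}(Q))\le(2+\gamma)\beta+4\gamma\,\mathrm{er}(Q)+C\xi .
$$

The algorithm starts from $Q_1=\mathrm{CUT}(y_1,\dots,y_m)$. For $r=1,\dots,R$, where $R=\lceil\log_2m\rceil+1$, it computes
$$
A_r=\mathrm{REFINE}(Q_r),\qquad Q_{r+1}=\mathrm{CUT}\big(\mathbf 1_{A_r}(x_1),\dots,\mathbf 1_{A_r}(x_m)\big). \tag{5}
$$

**Theorem 1.** Under Assumptions 1 and 2, the algorithm runs in time $Cm^{O(n^2)}$. With probability at least $1-\delta$, all of the following hold.

(a) The corrected polytope $A_R$ satisfies
$$
\mathrm{er}(A_R)\le\frac{2+\alpha}{1-2\eta}\,\mu+C\,\frac{k\ln^3(m/\delta)}m .
$$

(b) The polytope $Q_{R+1}$ has at most $Ck\ln^2m$ facets and satisfies the same bound with $2+\alpha$ replaced by $9(n+2)$.

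(c) If $\eta=0$, the first polytope $Q_1$ satisfies the same bound with $2+\alpha$ replaced by $n+2+\alpha$.

The last term is at most $\epsilon$ whenever
$$
m\ge m_0(\epsilon,\delta)=C\,\frac k\epsilon\,\ln^3\frac{2k}{\epsilon\delta}.
$$

*Proof.* We work on $\mathcal E$. Propositions 3 and 4 hold uniformly over their inputs, so the sample may be reused. Write $e_r=\mathrm{er}(A_r)$ and $g=\gamma(n+2)$.

For the labels passed to CUT in (5), inequality (3) gives
$$
d\le b+\nu(A_r\triangle K)\le b+(1+\gamma)me_r+CkL^3 .
$$
Since $(1+6\gamma)(1+\gamma)\le2$, Proposition 3 yields
$$
\mathrm{er}(Q_{r+1})\le2(n+2)(\beta+e_r)+C\xi. \tag{6}
$$
Substituting in Proposition 4,
$$
(\zeta-2\gamma)e_{r+1}\le(2+\gamma+8g)\beta+8g\,e_r+C\xi .
$$
By (2), the contraction factor $8g/(\zeta-2\gamma)$ is below $1/2$. Using $e_1\le1$ and $2\gamma\le g$, we obtain
$$
e_R\le\frac1m+\frac{2+9g}{\zeta-9g}\,\beta+C\xi .
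$$
Now $\beta\le(1+\gamma)\mu+C\xi$. Moreover, (2) gives
$$
\frac{(2+9g)(1+\gamma)}{\zeta-9g}\le\frac{2+0.2\alpha}{\zeta(1-0.18\alpha)}\le\frac{2+\alpha}\zeta .
$$
This proves (a), and (b) follows from (6).

If $\eta=0$, the observed labels have $d\le b$ almost surely. Since $(1+6\gamma)(1+\gamma)(n+2)\le n+2+8g\le n+2+\alpha$, Proposition 3 gives (c). The running time is established in Section 4. ∎

### 3.2 Slowly moving targets

**Corollary 1.** Suppose in addition that $\mathrm{TV}(\mathbb D_i,\mathbb D_{i+1})\le\Delta$ for all $i$, where $0<\Delta\le1$. Put $\ell=\ln(2k/(\Delta\delta))$. Applied to the latest $\lceil3\ell^{3/2}\sqrt{k/\Delta}\rceil$ samples, the algorithm returns in polynomial time a polytope with error at most
$$
C\sqrt{k\Delta}\,\ell^{3/2}
$$
with probability at least $1-\delta$.

*Proof.* For this window, $\mu\le m\Delta$ and $L\le C\ell$. Apply Theorem 1(b). ∎

**Remark 1 (optimality).** The lower bound argument of [3] works under the uniform distribution on a ball when $n\ge2$. For small $\Delta$, the ball has $k$ disjoint caps of mass $\rho=\frac12\sqrt{\Delta/k}$. Select each cap independently with probability $1/2$. Cut off the selected caps gradually during the last $\lceil k\rho/\Delta\rceil$ steps.

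With probability at least $1/2$, a given cap receives no sample in this period. In that case every learner has expected error $\rho/2$ on it. The expected total error is thus at least $\sqrt{k\Delta}/8$, regardless of running time.

**Remark 2 (scope).** The constants obtained from Proposition 1 grow at least exponentially with $n$, so the result concerns low dimension and many facets. As in [6], the output polytope may have more facets than the target. The polytope in Theorem 1(c) is the inexpensive option: it needs at most $m$ linear programs with $n+1$ equality constraints, followed by a greedy selection.

## 4 Hypothesis computation

### 4.1 Constructing a polytope

Given labels $\ell_1,\dots,\ell_m$, CUT initially retains all points and proceeds in two steps.

*1. Discarding conflicts.* Process the $0$-labeled points in any order. For each such $x_i$, test by linear programming whether it lies in the convex hull of the currently retained $1$-labeled points.

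- If it does, a basic solution expresses it through at most $n+1$ of them. Discard these points together with $x_i$. We call this group a *conflict*.
- Otherwise, record an open halfspace $H_i$ that contains $x_i$ and no retained $1$-labeled point.

The hull only shrinks, so recorded halfspaces remain valid. Any separating halfspace may be used.

*2. Selecting facets.* Repeatedly select the recorded halfspace containing the most retained $0$-labeled points not yet covered. Stop after $N_1$ selections, or when all are covered. Return the complement $Q$ of the union of the selected halfspaces.

*Proof of Proposition 3.* Call the $d$ indices in the statement *bad*. Every conflict contains a bad index. Otherwise its $1$-labeled points would lie in $K$, and by convexity so would its correctly labeled $0$-point. Hence the number $c$ of conflicts is at most $d$.

Call an index *clean* if it is neither bad nor discarded. The number $u$ of unclean indices satisfies
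$$
u\le d+(n+1)c\le(n+2)d .
$$

We first show that few recorded halfspaces cover almost all clean $0$-labeled points. Fix a sector and start with $D=D_j$. While $\mathbb P(D)>1/m$, choose a core $Z$ of $D$. If $Z$ contains no clean point, stop. Otherwise take a clean $x_i\in Z$ and replace $D$ by $D\setminus H_i$. The halfspace $H_i$ exists because $x_i\notin K$ is correctly labeled and retained.

The set $D$ stays convex. By (1), each replacement multiplies its mass by at most $1-1/\kappa$. There are therefore at most $T_0$ replacements.

Consider the final $D$, and let $u(D)$ count the unclean indices with $x_i'\in D$. If $\mathbb P(D)\le1/m$, then $\nu(D)\le CL^2$ by (3). Otherwise its core contains no clean point. Applying (3) to each simplex of the core gives
$$
u(D)\ge\nu(Z)\ge(1-\gamma)^2m\mathbb P(D)-CL .
$$
The number of clean points in $D$ is then at most
$$
\nu(D)-\nu(Z)\le3\gamma m\mathbb P(D)+CL^2\le4\gamma u(D)+CL^2 .
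$$
The sectors are disjoint, so the numbers $u(D)$ sum to at most $u$. We have found at most $kT_0$ recorded halfspaces that cover all but
$$
s=4\gamma u+CkL^2
$$
clean $0$-labeled points.

Compare the numbers of retained $0$-labeled points covered by this family and by the greedy selection. While the greedy selection is behind, each step multiplies its deficit by at most $1-1/(kT_0)$. After $N_1$ steps the deficit is at most $1/2$, so it covers at least as many points.

At most $d-c$ retained points are bad. Hence the greedy selection leaves at most $s+d-c$ clean $0$-labeled points uncovered. Every clean $1$-labeled point lies in $Q\cap K$. Counting all unclean indices as errors, we obtain
$$
\nu(Q\triangle K)\le u+s+d-c\le2d+nc+s\le(1+4\gamma)(n+2)d+CkL^2 .
$$
The claim follows from (3), because $(1+4\gamma)/(1-\gamma)\le1+6\gamma$. ∎

### 4.2 Correcting a polytope

Let $\mathrm{dis}(A)=\#\{i:\mathbf 1_A(x_i)\ne y_i\}$. Given $Q$, put $w_i=1$ if $\mathbf 1_Q(x_i)\ne y_i$, and $w_i=-1$ otherwise. For every set $F$,
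$$
\mathrm{dis}(Q\triangle F)=\mathrm{dis}(Q)-\sum_{i:\,x_i\in F}w_i. \tag{7}
$$
REFINE chooses $F$ in two steps.

*1. Fractional correction.* List one cell $S$ for each subset of the sample that a cell can cut out. There are $m^{O(n^2)}$ such subsets. They are obtained by enumerating the halfspace dichotomies and intersecting $n+1$ of them. Solve
$$
\begin{aligned}
\text{maximize}\quad&\sum_{i=1}^m(w_i-\gamma)z_i\\
\text{subject to}\quad&z_i=\sum_{S\ni x_i}\lambda_S\le1\quad(i=1,\dots,m),\\
&\sum_S\lambda_S\le N_2,\qquad\lambda_S\ge0 .
\end{aligned} \tag{8}
$$
Denote the optimal value by $V$.

*2. Rounding.* We construct $F$ as in Definition 2 with
$$
\sum_{i:\,x_i\in F}w_i\ge V. \tag{9}
$$
Consider $T$ independent draws. Each gives the cell $S$ with probability $\lambda_S/N_2$, and the empty cell with the remaining probability. The number $c_i$ of drawn cells containing $x_i$ is binomial, with mean $qz_i$ and variance at most $qz_i$.

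We claim that $\mathbb E(c_i-q)_+\le z_i\sqrt q$. If $z_i\ge1/2$, this follows from
$$
\mathbb E(c_i-q)_+\le\tfrac12\mathbb E|c_i-qz_i|\le\tfrac12\sqrt{qz_i}.
$$
If $z_i<1/2$, apply $(t-a)_+\le t^2/(4a)$ with $t=c_i-qz_i$ and $a=q-qz_i\ge q/2$. The expectation is then at most $z_i/2$.

It follows that
$$
(1-\gamma)z_i\le\frac1q\,\mathbb E\min\{c_i,q\}\le z_i ,
$$
so $J=\frac1q\sum_iw_i\min\{c_i,q\}$ has expectation at least $V$.

Fix the draws one at a time, always choosing a value that maximizes the conditional expectation of $J$. These expectations are sums of binomial probabilities and are computable in polynomial time. This gives $T$ cells with $J\ge V$. Since
$$
J=\frac1q\sum_{\theta=1}^q\ \sum_{i:\,c_i\ge\theta}w_i ,
$$
the best threshold $\theta$ satisfies (9). REFINE returns $A=Q\triangle F$. Both routines run in time $Cm^{O(n^2)}$.

*Proof of Proposition 4.* Put $E=\mathrm{er}(Q)$. The set $Q\setminus K$ is the disjoint union of the convex sets $Q\cap D_j$. Likewise, $K\setminus Q$ splits into at most $N_1$ convex sets according to the first violated inequality of $Q$.

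Take a core of each piece of positive mass. The union $Z\subseteq Q\triangle K$ of these cores consists of at most $N_2$ disjoint cells, and $\mathbb P(Z)\ge(1-\gamma)E$. Giving each of these cells weight one is feasible in (8). By (7) and (9),
$$
\mathrm{dis}(A)\le\mathrm{dis}(Q\triangle Z)+\gamma\,\#\{i:x_i\in Z\}\le\mathrm{dis}(Q\triangle Z)+\gamma(\nu(Z)+b).
$$

Let $\mathrm{dis}'$ count disagreements with the ideal sample. It differs from $\mathrm{dis}$ by at most $b$ on every set. Also, $Q\triangle Z$ differs from $K$ exactly on $(Q\triangle K)\setminus Z$. Therefore
$$
\mathrm{dis}'(A)-\mathrm{dis}'(K)\le(2+\gamma)b+\nu(Q\triangle K)-(1-\gamma)\nu(Z).
$$
By (3),
$$
\nu(Q\triangle K)\le(1+\gamma)mE+CkL^3,\qquad \nu(Z)\ge(1-\gamma)^2mE-CN_2L .
$$
As $1+\gamma-(1-\gamma)^3\le4\gamma$, this gives
$$
\mathrm{dis}'(A)-\mathrm{dis}'(K)\le(2+\gamma)b+4\gamma mE+CkL^3. \tag{10}
$$
On the other hand, (3) and (4) imply
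$$
\mathrm{dis}'(A)-\mathrm{dis}'(K)=\nu(A\triangle K)-2\nu^*(A\triangle K)\ge(\zeta-2\gamma)\,m\,\mathrm{er}(A)-CkL^3 .
$$
Combining this with (10) concludes the proof. ∎

## 5 Arbitrary distributions

For a constant target, greedy covering returns a polytope with $O(k\ln m)$ facets under every distribution [6]. Motion removes this possibility, even with a fixed distribution, no noise and any polynomial number of samples.

**Theorem 2.** Fix $c>0$ and $a\in(0,1)$. Consider targets $f_1,\dots,f_{m+1}$ that are nonempty polytopes with $k$ facets in $\mathbb R^{17}$, with $\mu\le\bar\mu$. Suppose a randomized algorithm, given $k,\bar\mu,\epsilon$, has the following properties for every $\mathbb P$.

- Its sample size and running time are polynomial in $k$, $1/\epsilon$ and the bit length of the points.
- With probability at least $1/2$, it returns a polytope with at most $k^{2-a}$ facets and error at most $(\log k)^c\bar\mu+\epsilon$.

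Then $\mathrm{NP}=\mathrm{RP}$.

We reduce from Label Cover, as in hardness proofs for red–blue set cover [16]. The additional work is to stay in constant dimension and to generate the labels without knowing a solution.

An instance of Label Cover is a bipartite graph with edge set $E$, a probability distribution $\rho$ on $E$, and a set of allowed label pairs for each edge. Its value is the largest weight of edges satisfied by a vertex labeling. For every $c'>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c'}$ on instances of size $N$ with alphabet size at most $N$ [17, Corollary 1.4].

*Proof.* Notation in this proof is local. Take $c'=4c+1$ and $N$ large. Pad the alphabet to $\mathbb Z_N$ with labels that satisfy no edge, and delete isolated vertices.

*1. Points.* Create a *marker* $(v,j,z)$ for each vertex $v$, each $j\in\{1,2\}$ and each $z\in\mathbb Z_N$. Number the markers $1,\dots,M$.

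An *option* for an edge $e=(u,v)$ is a quadruple of markers
$$
(u,1,z_1),\ (u,2,z_2),\ (v,1,z_3),\ (v,2,z_4)
$$
such that $(z_1+z_2,z_3+z_4)$ is allowed on $e$. Give the options $\tau$ of each edge distinct slopes $\sigma_\tau\in\{1,\dots,N^4\}$.

Put
$$
G=\lceil(32N^4|E|^2)^{1/a}\rceil,\qquad H=N^4G,\qquad k=2H|E| .
$$
Then $k^{2-a}\le GH/8$. Number the edges, and create *grid points* $(e,s,t)$ with $1\le s\le G$ and $1\le t\le H$. Embed grid points and markers in $\mathbb R^8\times\mathbb R^9$ by
$$
(e,s,t)\mapsto(1,e,e^2,s,t,s^2,st,t^2;\,0),\qquad i\mapsto(0;\,1,i,\dots,i^8).
$$

A *line* $(e,\tau,h)$, with $h$ an integer, consists of the grid points $(e,s,t)$ with $t=\sigma_\tau s+h$. We keep only nonempty lines, of which each option has at most $2H$. Two distinct grid points lie on at most one common line.

Put $\epsilon_1=1/(20M^8)$. Each line has a linear functional $\phi$ on $\mathbb R^{17}$ with
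$$
\phi(e',s,t)=\epsilon_1-(e'-e)^2-(t-\sigma_\tau s-h)^2,\qquad
\phi(i)=\tfrac12-\prod_{i'\in\tau}(i-i')^2 .
$$
Among grid points and markers, $\phi$ is positive exactly on the line and on the four markers of $\tau$.

For each pair of distinct grid points, with midpoint $o$, we add *guards*. If the pair shares no line, $o$ is a guard. If it shares the line $(e,\tau,h)$, the guards are
$$
(1+4\epsilon_1)\,o-4\epsilon_1\,p,\qquad p\text{ a marker of }\tau. \tag{11}
$$
Every $\phi$ is negative on every guard. Indeed, if its line does not contain the pair, then $\phi(o)\le\epsilon_1-1/2$, and the marker term in (11) contributes at most $4\epsilon_1M^8=1/5$. If its line contains the pair, its value at (11) is $(1+4\epsilon_1)\epsilon_1-2\epsilon_1<0$.

*2. Distribution.* Let $\omega=1/(2+\#\text{guards})$, and give each guard mass $\omega$. Spread mass $\omega\rho(e)$ uniformly over the grid of $e$. Distribute the remaining mass $\omega$ over the markers by drawing $e\sim\rho$, then a uniform endpoint, then one of its $2N$ markers uniformly.

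*3. Targets.* Suppose a labeling $\lambda$ satisfies all edges. For $z\in\mathbb Z_N$, select at each vertex $v$ the markers $(v,1,z)$ and $(v,2,\lambda_v-z)$. This selects one option per edge. Let $K_z$ be the intersection of $\{\phi\le0\}$ over all lines of the selected options.

The polytope $K_z$ has at most $k$ facets. It contains every guard and no grid point, and the markers it excludes are exactly the selected ones. These have mass $\omega/N$. Each marker is excluded for exactly one $z$.

Take $f_i=K_{z_i}$ with independent uniform $z_1,\dots,z_m$, and $f_{m+1}=K_0$. Every such sequence has $\mu\le\bar\mu:=2\omega/N$. Averaged over the $z_i$, the sample is i.i.d.: guards have label $1$, grid points have label $0$, and a marker has label $0$ with probability $1/N$. We can sample from this law, up to negligible error, without knowing $\lambda$.

Run the algorithm on such a sample with $\epsilon=\omega/N$, stopping it at its time bound. Put $B=(\log k)^c$. Accept if it returns a polytope with at most $k^{2-a}$ facets that

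- contains every guard,
- excludes grid points of mass at least $7\omega/8$, and
- excludes markers of mass at most $(2B+2)\omega/N$.

All sizes are polynomial in $N$, and $(2B+1)/N\le1/8$ for large $N$. If the value is $1$, error at most $(2B+1)\omega/N$ implies all three conditions. We therefore accept with probability at least $1/3$.

*4. Soundness.* Suppose a polytope is accepted. Call an edge *served* if some facet inequality is violated by two of its grid points. A facet that is violated by two grid points is also violated by their midpoint $o$. Thus $o$ is not a guard, and the two points share a line $(e,\tau,h)$.

Each facet consequently excludes at most one point from all unserved grids together. Such points have total mass at most $k^{2-a}\omega/(GH)\le\omega/8$. Served edges therefore have weight at least $3/4$.

For a served edge, $o$ lies between each marker of $\tau$ and the corresponding guard (11). The guard is in the polytope and $o$ is not. Hence all four markers of $\tau$ are excluded.

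Let $n_v$ count the excluded markers of $v$. The third acceptance condition gives $\mathbb E_{(u,v)\sim\rho}[n_u+n_v]\le8(B+1)$. By Markov's inequality, edges of weight at least $1/4$ are served and satisfy $n_u+n_v\le16(B+1)$.

At each vertex, choose uniformly one excluded marker with $j=1$ and one with $j=2$, and use the sum of their values as its label. Use any label if this is impossible. Each of the edges just identified is satisfied with probability at least $(4B+4)^{-4}$. The value is therefore at least $\frac14(4B+4)^{-4}$, which exceeds $(\log N)^{-c'}$ for large $N$.

Instances of small value are never accepted, so $\mathrm{NP}=\mathrm{RP}$. ∎

## 6 Conclusion

In fixed dimension and under regular distributions, a moving polytope can be learned by linear programming. The sample size is nearly linear in the number of facets, the error floor is a constant multiple of the average change, and the tracking rate is optimal up to logarithmic factors. Under arbitrary distributions, the corresponding construction of a polytope is NP-hard.

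Two questions remain open. Theorem 2 does not exclude a distribution-free method that returns a nonconvex hypothesis or many more facets. We also do not know how far the dependence of the sample size on the dimension can be reduced.

## Appendix: Proof of Proposition 1

First let $\mathbb P$ be log-concave. Its conditional law on $D$ is also log-concave. Definition 1 is affine invariant, so we may assume that this law has mean zero and identity covariance. Its density $f$, taken to vanish outside $D$, is then at most $M_n=2^{8n}n^{n/2}$ [18, Theorem 5.14].

Put $R_0=\sqrt{3n/\gamma}$ and $\tau=\gamma/(3(2R_0)^n)$. The set
$$
U=\{x\in[-R_0,R_0]^n:f(x)\ge\tau\}
$$
is convex and contained in $D$. By Markov's inequality, the conditional mass outside the cube is at most $\gamma/3$. The part of the cube outside $U$ also has conditional mass at most $\gamma/3$.

Let $U_s$ consist of the points at distance at least $s$ from the complement of $U$. The surface area of $U$ is at most that of the cube, so
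$$
\operatorname{vol}(U\setminus U_{2s})\le4ns(2R_0)^{n-1}.
$$
Choose $s=s(n,\gamma)$ so that $M_n$ times this bound is $\gamma/3$. Then $U_{2s}$ has conditional mass at least $1-\gamma$.

In a grid of cubes of diameter $s/2$, take those meeting $U_{2s}$. They lie in $U_s$, and their number is bounded in terms of $n$ and $\gamma$. Triangulate them, and let $Z$ be the union of the open simplices. A halfspace meeting $Z$ contains half of an open ball of radius $s$ inside $U$. Its conditional mass is at least $\tau$ times the volume of that half-ball. This proves (1) with a modulus $\kappa_1(n,\gamma)$.

In general, let $P_1,\dots,P_r$ be the measures whose densities sum to $p$. Apply the first part, with parameter $\gamma/(2\Lambda)$, to each $P_l$ satisfying $P_l(D)\ge\gamma\mathbb P(D)/(2\Lambda r)$. The union of the resulting cores misses $\mathbb P$-mass at most
$$
\Lambda\Big(\frac\gamma{2\Lambda}\sum_lP_l(D)+r\,\frac{\gamma\mathbb P(D)}{2\Lambda r}\Big)\le\gamma\mathbb P(D).
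$$
Every halfspace $H$ meeting this union has
$$
\mathbb P(D\cap H)\ge\frac{\gamma\,\mathbb P(D)}{2\Lambda r\,\kappa_1(n,\gamma/(2\Lambda))}.
$$
To make the simplices disjoint, cut their union by all their facet hyperplanes and triangulate the pieces. Only a null set is lost, and the number of simplices depends only on $n,r,\Lambda,\gamma$. ∎
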